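\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}{\tilde{s}}
\newcommand{\vt}{\tilde{v}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for the frugal primal-dual splitting
over arbitrary rooted trees}
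\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Xue and
Zhang for their frugal primal-dual splitting over a rooted tree. When the
iterates are listed at the two ends of each edge, the whole scheme, including
its dual steps and corrections, takes the form of a forward Douglas--Rachford
step with a block triangular operator in place of the metric. The key estimate
then amounts to expanding one square. We recover the fixed-point encoding, the
weak convergence and the $o(1/k)$-rate of asymptotic regularity, for the full
range of metrics and relaxation parameters. The same estimate gives, in a few
lines, the weak convergence of the primal iterates, which Xue and Zhang
obtained in the pure resolvent case.
\end{abstract}

\section{Introduction}

\subsection{Frugal splitting over rooted trees}
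Let $\cH,\cK_1,\ldots,\cK_m$ be real Hilbert spaces, $n\ge2$ and $m,p\ge0$.
We consider the problem
\begin{equation}\label{p}
\text{find } u\in\cH \text{ such that }\
a\in\sum_{i=0}^{n-1}A_iu
+\sum_{j=1}^m L_j^*(B_j\square D_j)(L_ju-b_j)
+\sum_{l=1}^p C_lu .
\end{equation}
The operators $A_i$ on $\cH$ and $B_j,D_j$ on $\cK_j$ are maximally monotone,
$D_j$ is $\nu_j$-strongly monotone, and
$B_j\square D_j=(B_j^{-1}+D_j^{-1})^{-1}$. Each $C_l:\cH\to\cH$ is
$\beta_l$-cocoercive, each $L_j:\cH\to\cK_j$ is bounded and linear, $a\in\cH$
and $b_j\in\cK_j$. We allow $\nu_j=\infty$, meaning $D_j^{-1}=0$.

A splitting method is \emph{frugal} if it evaluates each resolvent once per
iteration, and its \emph{lifting} counts the variables kept between
iterations. These notions are due to Ryu \cite{ryu}, and the model case is the
Douglas--Rachford splitting (DRS) \cite{lm}. The minimal lifting was determined
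for $m=p=0$ in \cite{ryu,mt}, and with linear compositions in \cite{abt}.
Methods attaining it were built from graphs in \cite{bcn,acl} and from general
coefficient matrices in \cite{dptt,dtt}.

Xue and Zhang \cite{xz} proposed a frugal method for \eqref{p} on any rooted
tree, with an operator-valued metric and a relaxation parameter for each edge
and each dual variable. Their main theorem \cite[Theorem 4.6]{xz} says that the
iterates converge weakly to a fixed point, from which one resolvent recovers a
solution. We know of no other proof in this generality. The closest frameworks
\cite{dptt,dtt} have scalar coefficients, one relaxation parameter for all
blocks, and no parallel sums.

\subsection{Contributions}
The algorithm and the theorem belong to \cite{xz}; our contribution is the
proof. In \cite{xz} the scheme is viewed as a degenerate proximal point step in
a larger space, perturbed by an implicitly defined residual. That residual is
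then estimated by matching dual errors with their corrections, level by level.
Two observations remove these steps and several later ones
(see Table~\ref{table}).

\begin{itemize}
\item \emph{The corrections are part of the metric.} They form the
off-diagonal block of a triangular operator $P$. The scheme is the forward-DRS
formula with its metric $M$ replaced by $P$, and the reflection coefficient
$2M$ by $P+P^*$ (Proposition~\ref{p_T}). The key inequality
(Proposition~\ref{p_key}) then comes from the identity
\begin{equation}\label{square}
\ip{Pv}{v}-\ip{(P+P^*)v}{\vt}+\ip{P\vt}{\vt}=\ip{P(v-\vt)}{v-\vt}.
\end{equation}
\item \emph{The vector $a$ can be varied.} This adds one term to the key
inequality, and that term identifies the weak limit of the primal iterates.
\end{itemize}

We obtain \cite[Theorem 4.6 and Proposition 4.7]{xz} at full strength
(Theorem~\ref{t_main} and Proposition~\ref{p_rate}), together with the
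fixed-point encoding on which they rely (Theorem~\ref{t_enc}). We also extend
\cite[Theorem 5.4]{xz} from $m=p=0$ to all $m$ and $p$ (Theorem~\ref{t_u}).
No lemma of \cite{xz} and no convergence theorem is used.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and their replacements.}\label{table}
\smallskip
\begin{tabular}{|p{0.55\textwidth}|p{0.36\textwidth}|}
\hline
in \cite{xz} & here\\ \hline\hline
Block operator on $\cH^{2n-1}\times\prod_j\cK_j$, degenerate preconditioner and
implicit residual (Lemma 4.1)
& one $2\times2$ triangular operator on the space of the iterates\\ \hline
Estimate of the residual by induction over the levels, and its conversion into
averagedness (Appendices A and B)
& the identity \eqref{square} and Young's inequality\\ \hline
Demiclosedness principle (Corollary 4.5)
& a limit in the key inequality\\ \hline
Primal iterates for $m=p=0$: Lipschitz bounds along the tree and maximality of
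the block operator (Theorem 5.4, Appendix E)
& the key inequality with $a$ perturbed, for all $m$ and $p$\\ \hline
\end{tabular}
\end{table}

The remaining ingredients are known. Adding up monotonicity inequalities to
obtain averagedness is the usual route in this area \cite{dy,mt,abt,dptt}.
Triangular preconditioners, with conditions on their symmetric part, appear in
the prediction-correction analysis of He and Yuan \cite{hy} and in
\cite{lp,bd}. The cocoercivity estimate \eqref{coco} is standard and is also
used in \cite{xz}. The proof of Theorem~\ref{t_main} follows Opial
\cite{opial}, the passage from summability to $o(1/k)$ is as in \cite{dy2}, and
the limit $t\downarrow0$ in Theorem~\ref{t_u} is Minty's device \cite{minty}.

\subsection{Notations and assumptions}
We write $[n]=\{1,\ldots,n\}$, and $\weak$ for weak convergence. A
\emph{metric} is a bounded self-adjoint linear operator $S$ with
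$S\succeq\epsilon I$ for some $\epsilon>0$. It defines an equivalent inner
product $\ip{\cdot}{\cdot}_S=\ip{S\,\cdot}{\cdot}$, with norm $\|\cdot\|_S$.

We need two textbook consequences of Minty's theorem
\cite[Chapters 21--23]{bc}. First, if $A$ is maximally monotone and $S$ is a
metric, then $J_A^S=(S+A)^{-1}$ is single-valued, everywhere defined and
Lipschitz continuous. Second, $D_j^{-1}$ is single-valued, everywhere defined
and $\nu_j$-cocoercive. As in \cite{xz}, the convergence results assume that
\emph{\eqref{p} has a solution}.

\section{Algorithmic prototype}

\subsection{Underlying tree}
Take a tree on $\{0,\ldots,n-1\}$ with root $0$, numbered so that the parent
$\pi(i)$ of each $i\in[n-1]$ satisfies $\pi(i)<i$. The edge from $\pi(i)$ to
$i$ is called edge $i$. Distribute the dual variables and the cocoercive
operators over the edges by arbitrary partitions $\{\cJ_{c,i}\}_{i\in[n-1]}$ of
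$[m]$ and $\{\cP_i\}_{i\in[n-1]}$ of $[p]$, with empty parts allowed. Each edge
$i$ has a metric $M_i$ on $\cH$ and a parameter $\theta_i>0$. Each $j\in[m]$
has a metric $N_j$ on $\cK_j$ and a parameter $\zeta_j>0$.

Put $\cK=\prod_j\cK_j$ and $\cX=\cH^{n-1}\times\cK$, and define
$L:\cH^{n-1}\to\cK$ by
\[
(Lz)_j=L_jz_i\quad(j\in\cJ_{c,i}),\qquad\text{so that}\qquad
(L^*s)_i=\sum_{j\in\cJ_{c,i}}L_j^*s_j .
\]

\subsection{The scheme}
Given $x=(z,s)\in\cX$, the method of \cite{xz} computes $u_0,\ldots,u_{n-1}$
and $\st$ from
\begin{equation}\label{scheme}
\left\lfloor\begin{aligned}
a&\in A_0u_0+\sum_{h:\,\pi(h)=0}\big(M_h(u_0-z_h)+(L^*s)_h\big);\\
0&\in B_j^{-1}\st_j+N_j(\st_j-s_j)-L_ju_{\pi(i)}+D_j^{-1}s_j+b_j,
&& i\in[n-1],\ j\in\cJ_{c,i};\\
0&\in A_iu_i+\sum_{h:\,\pi(h)=i}\big(M_h(u_i-z_h)+(L^*s)_h\big)\\
&\quad+M_i(u_i-2u_{\pi(i)}+z_i)+(L^*(\st-s))_i+\sum_{l\in\cP_i}C_lu_{\pi(i)},
&& i\in[n-1].
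\end{aligned}\right.
\end{equation}
This system has exactly one solution. Indeed, the first line gives
\[
u_0=\cS x:=J_{A_0}^{S_0}\Big(a+\sum_{h:\,\pi(h)=0}\big(M_hz_h-(L^*s)_h\big)\Big),
\qquad S_0=\sum_{h:\,\pi(h)=0}M_h .
\]
Then, for $i=1,\ldots,n-1$ in turn, one resolvent gives each $\st_j$ with
$j\in\cJ_{c,i}$, and one more gives $u_i$. The iteration is $x^{k+1}=\cT x^k$,
where
\begin{equation}\label{T}
\cT x=\Big(\big(z_i+\theta_i(u_i-u_{\pi(i)})\big)_{i\in[n-1]},\
\big(s_j+\zeta_j(\st_j-s_j)\big)_{j\in[m]}\Big).
\end{equation}
The primal variables computed from $x^k$ are denoted by $u_i^{k+1}$.

\begin{remark}
This is the relaxed scheme \cite[Eqs.\ (3.2)--(3.3)]{xz}, with the parent map in
place of multi-indices, and $\cT$ is the operator $\cT_{zs,\theta,\zeta}$
there. In \cite{xz}, each $s_j$ is assigned to a non-leaf node and corrected at
one of its children, which is the same as choosing an edge. The dual indices
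assigned to node $i$ are those in $\bigcup_{\pi(h)=i}\cJ_{c,h}$.
\end{remark}

\section{Fixed-point splitting operator}

\subsection{Triangular form of the iteration}
For $y\in\cX$, let $y_i\in\cH$ and $y_{(j)}\in\cK_j$ denote its components.
With $M=\diag(M_i)$ and $N=\diag(N_j)$, define on $\cX$
\begin{gather*}
P=\begin{bmatrix}M&L^*\\0&N\end{bmatrix},\qquad
Q=\begin{bmatrix}M&0\\0&N\end{bmatrix},\qquad
\Theta=\diag(\theta_iI,\zeta_jI),\\
(Fy)_i=\sum_{l\in\cP_i}C_ly_i,\qquad (Fy)_{(j)}=D_j^{-1}y_{(j)}+b_j .
\end{gather*}
List the variables at the parent ends and at the child ends of the edges:
\[
v=\big((u_{\pi(i)})_{i\in[n-1]},\,s\big)\in\cX,\qquad
\vt=\big((u_i)_{i\in[n-1]},\,\st\big)\in\cX .
\]

\begin{proposition}\label{p_T}
We have $x-\cT x=\Theta(v-\vt)$. Moreover, let
\begin{equation}\label{fg}
f=Pv-Qx,\qquad g=P\vt-(P+P^*)v+Qx+Fv .
\end{equation}
Then $f_{(j)}=0$ for all $j$ and, with the convention $g_0=-a$, the system
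\eqref{scheme} reads
\begin{equation}\label{nodes}
0\in A_iu_i+\sum_{h:\,\pi(h)=i}f_h+g_i\quad(0\le i\le n-1),\qquad
0\in B_j^{-1}\st_j+g_{(j)}\quad(j\in[m]).
\end{equation}
\end{proposition}

\begin{proof}
The first claim is \eqref{T}. Since
$P+P^*=\left[\begin{smallmatrix}2M&L^*\\L&2N\end{smallmatrix}\right]$, the
components of \eqref{fg}, for $i\in[n-1]$ and $j\in\cJ_{c,i}$, are
\begin{align*}
f_i&=M_i(u_{\pi(i)}-z_i)+(L^*s)_i,&
g_i&=M_i(u_i-2u_{\pi(i)}+z_i)+(L^*(\st-s))_i+(Fv)_i,\\
f_{(j)}&=0,&
g_{(j)}&=N_j(\st_j-s_j)-L_ju_{\pi(i)}+(Fv)_{(j)} .
\end{align*}
These are the terms of \eqref{scheme}.
\end{proof}

For $n=2$ and $m=0$ we have $f=M(v-x)$ and $g=M(\vt-2v+x)+Fv$, which is the
forward-DRS of Davis and Yin \cite{dy}. Formula \eqref{fg} says that the general
scheme has the same shape.

\subsection{Fixed point encoding}

\begin{theorem}\label{t_enc}
The solution set of \eqref{p} equals $\cS(\Fix\cT)$.
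\end{theorem}

\begin{proof}
The tree is connected and \eqref{scheme} has a unique solution. Hence
$x\in\Fix\cT$ if and only if \eqref{scheme} holds with $\st=s$ and all $u_i$
equal to some $u$, and then $u=\cS x$. With these values, \eqref{scheme} becomes
\begin{equation}\label{fix}
s_j\in(B_j\square D_j)(L_ju-b_j)\quad(j\in[m]),\qquad
f_i-\sum_{h:\,\pi(h)=i}f_h\in G_i\quad(0\le i\le n-1),
\end{equation}
where $f_0=0$, $G_0=A_0u-a$ and, for $i\in[n-1]$,
\[
f_i=M_i(u-z_i)+(L^*s)_i,\qquad G_i=A_iu+(L^*s)_i+\sum_{l\in\cP_i}C_lu .
\]
Summing \eqref{fix} over $i$ gives $0\in\sum_iG_i$, so $u$ solves \eqref{p}.

Conversely, if $u$ solves \eqref{p}, there are
$s_j\in(B_j\square D_j)(L_ju-b_j)$ and $y_i\in G_i$ with $\sum_iy_i=0$. Let
$f_i$ be the sum of the $y_h$ over $i$ and all its descendants, so that
$f_0=0$. Then \eqref{fix} holds with $z_i=u+M_i^{-1}((L^*s)_i-f_i)$.
\end{proof}

\begin{remark}
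The other assertions of \cite[Theorem 3.4]{xz} concern frugality and lifting,
and play no part in the convergence proof. By inspection, \eqref{scheme}
evaluates each resolvent, each $C_l$ and each $D_j^{-1}$ once, and $\cT$ acts on
$\cH^{n-1}\times\cK$, an $(n-1,m)$-fold lifting. For minimality we quote the
same published bound as \cite{xz}, namely \cite[Theorem 5]{abt}: for $n\ge2$, a
frugal primal-dual parametrized resolvent splitting for
$0\in\sum_{i=0}^{n-1}A_iu+\sum_{j=1}^mL_j^*B_jL_ju$ with $(d,m)$-fold lifting has
$d\ge n-1$.
\end{remark}

\section{Convergence analysis}

\subsection{Basic ingredients}
Set $\gamma_i=\sum_{l\in\cP_i}\beta_l^{-1}$ and
$\Gamma=\diag(\gamma_iI,\nu_j^{-1}I)$. We measure distances in the metric
\[
V=Q\Theta^{-1}=\diag(M_i/\theta_i,\,N_j/\zeta_j).
\]
The hypotheses of \cite[Theorem 4.6]{xz} are as follows.

\begin{assumption}\label{assume}
For all $i\in[n-1]$ and $j\in[m]$, we have $\theta_i,\zeta_j\in(0,2)$,
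$M_i\succeq\alpha_iI$ and $N_j\succeq\sigma_jI$, where, for some
$\tau_1,\ldots,\tau_m>0$,
\[
(2-\theta_i)\alpha_i>\kappa_i:=2\sum_{j\in\cJ_{c,i}}\tau_j+\frac{\gamma_i}{2},
\qquad
(2-\zeta_j)\sigma_j>\lambda_j:=\frac{\|L_j\|^2}{2\tau_j}+\frac1{2\nu_j}.
\]
\end{assumption}

They are used only through one operator inequality. The constant $\xi$ below
is that of \cite[Proposition 4.7]{xz}.

\begin{lemma}\label{l_cond}
Under Assumption~\ref{assume}, let $\xi$ be the least of the numbers
$(2-\kappa_i/\alpha_i)/\theta_i$ and $(2-\lambda_j/\sigma_j)/\zeta_j$. Then
\begin{equation}\label{cond}
P+P^*-\tfrac12\Gamma\succeq\xi\,Q\Theta\qquad\text{and}\qquad\xi>1 .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities in Assumption~\ref{assume} say that $\xi>1$. By Young's
inequality,
$2\ip{L_jz_i}{s_j}\ge-2\tau_j\|z_i\|^2-\frac{\|L_j\|^2}{2\tau_j}\|s_j\|^2$.
So the quadratic form of $P+P^*-\frac12\Gamma$ at $(z,s)$ is at least
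\[
\sum_i\big(2\|z_i\|_{M_i}^2-\kappa_i\|z_i\|^2\big)
+\sum_j\big(2\|s_j\|_{N_j}^2-\lambda_j\|s_j\|^2\big)
\ge\xi\sum_i\theta_i\|z_i\|_{M_i}^2+\xi\sum_j\zeta_j\|s_j\|_{N_j}^2 .\qedhere
\]
\end{proof}

We now compare two runs of one step. They may use different vectors $a$,
although this freedom is needed only in Section~\ref{sec_app}.

\begin{proposition}\label{p_key}
Assume \eqref{cond}. Apply \eqref{scheme}--\eqref{T} to any two inputs
$(a,x),(a',x')\in\cH\times\cX$. Put $Rx=x-\cT x$, and let $\Delta$ denote the
value of a quantity in the first run minus its value in the second. Then
\begin{equation}\label{key}
\ip{\Delta a}{\Delta u_0}+\ip{\Delta x}{\Delta(Rx)}_V
\ \ge\ \frac\xi2\,\|\Delta(Rx)\|_V^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $d=\Delta v-\Delta\vt$, so that $\Delta(Rx)=\Theta d$. Add the monotonicity
inequalities of all the $A_i$ and $B_j^{-1}$ in \eqref{nodes}. In the sum,
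$\Delta f_h$ is paired with $\Delta u_{\pi(h)}$, $\Delta g_i$ with
$\Delta u_i$, and $\Delta g_{(j)}$ with $\Delta\st_j$. Since $f_{(j)}=0$, we get
\begin{align*}
\ip{\Delta a}{\Delta u_0}
&\ge\ip{\Delta f}{\Delta v}+\ip{\Delta g}{\Delta\vt}\\
&=\ip{Pd}{d}-\ip{Q\Delta x}{d}+\ip{\Delta(Fv)}{\Delta v-d},
\end{align*}
where the equality follows from \eqref{fg} and \eqref{square}. A
$\beta$-cocoercive operator $C$ satisfies, for all $y,y',e$,
\begin{equation}\label{coco}
\ip{Cy-Cy'}{y-y'-e}\ge\beta\|Cy-Cy'\|^2-\|Cy-Cy'\|\,\|e\|
\ge-\frac{\|e\|^2}{4\beta}.
\end{equation}
Applied to each $C_l$ and each $D_j^{-1}$, this gives
$\ip{\Delta(Fv)}{\Delta v-d}\ge-\frac14\ip{\Gamma d}{d}$. Hence
\[
\ip{\Delta a}{\Delta u_0}+\ip{Q\Delta x}{d}
\ge\tfrac12\ip{(P+P^*-\tfrac12\Gamma)d}{d}
\ge\tfrac\xi2\ip{Q\Theta d}{d},
\]
which is \eqref{key}.
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{t_main}
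Suppose that \eqref{p} has a solution and that Assumption~\ref{assume}, or
merely \eqref{cond}, holds. Then, for every $x^0\in\cX$:

{\rm(i)} $x^k=(z^k,s^k)$ converges weakly to some $x^\star\in\Fix\cT$;

{\rm(ii)} $u^\star=\cS x^\star$ solves \eqref{p}.
\end{theorem}

\begin{proof}
Since $\cT=I-R$, expanding the square and using \eqref{key} with $\Delta a=0$
gives
\begin{equation}\label{avg}
\|\cT x-\cT x'\|_V^2\le\|x-x'\|_V^2-(\xi-1)\|Rx-Rx'\|_V^2 .
\end{equation}
By Theorem~\ref{t_enc}, $\Fix\cT\ne\varnothing$. For every
$\bar x\in\Fix\cT$, \eqref{avg} shows that $\|x^k-\bar x\|_V$ is non-increasing
and that
\begin{equation}\label{sum}
(\xi-1)\sum_{k\ge0}\|Rx^k\|_V^2\le\|x^0-\bar x\|_V^2 .
\end{equation}
Thus $(x^k)$ is bounded and $Rx^k\to0$. If $x^k\weak y$ along a subsequence,
then along it \eqref{key} gives
\[
\tfrac\xi2\|Rx^k-Ry\|_V^2\le\ip{x^k-y}{Rx^k-Ry}_V\to0 .
\]
So $Ry=0$, that is, $y\in\Fix\cT$. If $y$ and $y'$ are two weak sequential
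cluster points, it follows that $\|x^k-y\|_V^2-\|x^k-y'\|_V^2$ converges, and
hence so does $\ip{x^k}{y-y'}_V$. Taking the limit along both subsequences
gives $\|y-y'\|_V^2=0$. A bounded sequence with only one weak sequential
cluster point converges weakly, which proves (i). Part (ii) follows from
Theorem~\ref{t_enc}.
\end{proof}

\begin{proposition}\label{p_rate}
In the setting of Theorem~\ref{t_main}, $\|x^k-x^{k+1}\|_V^2=o(1/k)$, and
\[
\|x^k-x^{k+1}\|_V^2\le\frac{\|x^0-x^\star\|_V^2}{(k+1)(\xi-1)}
\qquad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{proof}
The numbers $\rho_k=\|x^k-x^{k+1}\|_V^2=\|Rx^k\|_V^2$ are non-increasing by
\eqref{avg}. Hence $(k+1)\rho_k\le\sum_{q\ge0}\rho_q$ and
$\frac k2\rho_k\le\sum_{q\ge k/2}\rho_q$. Both claims follow from \eqref{sum}.
\end{proof}

\section{Application to the primal iterates}\label{sec_app}
Resolvents need not be weakly continuous, so $x^k\weak x^\star$ does not by
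itself give $\cS x^k\weak\cS x^\star$. For DRS this conclusion is a theorem of
Svaiter \cite{sv}, with later proofs in \cite{bau,sv2}. In \cite{abt} and
\cite[Theorem 5.4]{xz} it is derived from the closedness of the graph of an
auxiliary maximally monotone operator. Here it follows from \eqref{key}.

\begin{theorem}\label{t_u}
In the setting of Theorem~\ref{t_main}, $u_i^k\weak u^\star$ for
$i=0,\ldots,n-1$.
\end{theorem}

\begin{proof}
Fix $e\in\cH$ and $t>0$. Let $u(t)$ and $r(t)$ be the values of $u_0$ and $Rx$
for the input $(a+te,x^\star)$. Comparing $(a,x^k)$ with this input in
\eqref{key} gives
\[
t\,\ip{e}{u_0^{k+1}-u(t)}\le\ip{x^k-x^\star}{Rx^k-r(t)}_V .
\]
The right-hand side tends to $0$, because $x^k\weak x^\star$ and $Rx^k\to0$.
So $\limsup_k\ip{e}{u_0^k}\le\ip{e}{u(t)}$. As $t\downarrow0$, we have
$u(t)\to u^\star$ by the continuity of $J_{A_0}^{S_0}$. Therefore
$\limsup_k\ip{e}{u_0^k-u^\star}\le0$ for every $e$, and using both $e$ and $-e$
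gives $u_0^k\weak u^\star$. Finally,
$u_{\pi(i)}^{k+1}-u_i^{k+1}=(Rx^k)_i/\theta_i\to0$ on every edge, so all nodes
have the same weak limit.
\end{proof}

\section{Further discussions}
First, \eqref{cond} is strictly weaker than Assumption~\ref{assume}, since it
takes into account how the metrics are aligned with $L$. For example, let
$n=2$, $m=1$, $p=0$, $\nu_1=\infty$, $\theta_1=\zeta_1=1$, $L_1=I$ on
$\mathbb R^2$, $M_1=\diag(4,\frac12)$ and $N_1=\diag(\frac12,4)$. Then
$P+P^*-Q$ is positive definite, so \eqref{cond} holds for some $\xi>1$.
Assumption~\ref{assume} would require $\alpha_1\sigma_1>1$, whereas
$\alpha_1,\sigma_1\le\frac12$.

Second, the proof of Proposition~\ref{p_key} uses nothing about the tree except
that each edge has two ends. The order of the nodes makes \eqref{scheme}
explicit, and connectedness gives the encoding and the common limit of the
$u_i^k$. This explains why the tree and the distribution of the operators over
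it can be arbitrary.

Finally, \cite[Section 5.4]{xz} proves an ergodic bound on a primal-dual gap
for convex minimization with $m=p=0$. That is a separate result, and we have
not revisited it.

\begin{thebibliography}{99}\small

\bibitem{abt} F.~J. Arag\'on-Artacho, R.~I. Bo\c{t} and D.~Torregrosa-Bel\'en,
\emph{A primal-dual splitting algorithm for composite monotone inclusions with
minimal lifting}, Numer. Algorithms, 93 (2023); arXiv:2202.09665.

\bibitem{acl} F.~J. Arag\'on-Artacho, R.~Campoy and C.~L\'opez-Pastor,
\emph{Forward-backward algorithms devised by graphs}, arXiv:2406.03309.

\bibitem{bau} H.~H. Bauschke, \emph{New demiclosedness principles for (firmly)
nonexpansive operators}, arXiv:1103.0991.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{bcn} K.~Bredies, E.~Chenchene and E.~Naldi, \emph{Graph and
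distributed extensions of the Douglas--Rachford method}, arXiv:2211.04782.

\bibitem{bd} L.~M. Brice\~no-Arias and D.~Davis, \emph{Forward-backward-half
forward algorithm for solving monotone inclusions}, SIAM J. Optim., 28 (2018);
arXiv:1703.03436.

\bibitem{dptt} M.~N. Dao, H.~M. Phan, M.~K. Tam and T.~D. Truong,
\emph{Primal-dual splitting for structured composite monotone inclusions with
or without cocoercivity}, arXiv:2512.10366.

\bibitem{dtt} M.~N. Dao, M.~K. Tam and T.~D. Truong, \emph{Weak and strong
convergence of a general splitting approach for monotone multioperator
inclusions}, arXiv:2611.05884.

\bibitem{dy2} D.~Davis and W.~Yin, \emph{Convergence rate analysis of several
splitting schemes}, in Splitting Methods in Communication, Imaging, Science,
and Engineering, Springer, 2016.

\bibitem{dy} D.~Davis and W.~Yin, \emph{A three-operator splitting scheme and
its optimization applications}, Set-Valued Var. Anal., 25 (2017), pp.~829--858.

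\bibitem{hy} B.~He and X.~Yuan, \emph{Convergence analysis of primal-dual
algorithms for a saddle-point problem: from contraction perspective}, SIAM J.
Imaging Sci., 5 (2012), pp.~119--149.

\bibitem{lp} P.~Latafat and P.~Patrinos, \emph{Asymmetric
forward-backward-adjoint splitting for solving monotone inclusions involving
three operators}, Comput. Optim. Appl., 68 (2017); arXiv:1602.08729.

\bibitem{lm} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum
of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp.~964--979.

\bibitem{mt} Y.~Malitsky and M.~K. Tam, \emph{Resolvent splitting for sums of
monotone operators with minimal lifting}, Math. Program., 201 (2023),
pp.~231--262.

\bibitem{minty} G.~J. Minty, \emph{On a ``monotonicity'' method for the
solution of nonlinear equations in Banach spaces}, Proc. Natl. Acad. Sci. USA,
50 (1963), pp.~1038--1041.

\bibitem{opial} Z.~Opial, \emph{Weak convergence of the sequence of successive
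approximations for nonexpansive mappings}, Bull. Amer. Math. Soc., 73 (1967),
pp.~591--597.

\bibitem{ryu} E.~K. Ryu, \emph{Uniqueness of DRS as the 2 operator
resolvent-splitting and impossibility of 3 operator resolvent-splitting},
Math. Program., 182 (2020), pp.~233--273.

\bibitem{sv} B.~F. Svaiter, \emph{On weak convergence of the Douglas--Rachford
method}, SIAM J. Control Optim., 49 (2011), pp.~280--287.

\bibitem{sv2} B.~F. Svaiter, \emph{A simplified proof of weak convergence in
Douglas--Rachford method to a solution of the underlying inclusion problem},
arXiv:1809.00967.

\bibitem{xz} F.~Xue and H.~Zhang, \emph{A frugal primal-dual splitting with
minimal lifting over arbitrary rooted trees}, arXiv:2607.18932.

\end{thebibliography}
\end{document}
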